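# Information content of repeatedly filtered Gaussian noise on a uniform grid: the critical step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entropy of Gaussian weights on a uniform grid whose step $\Delta\eta$ is comparable to the prediction error $\sigma_e$ of the noise. Romeo, Gaztañaga, Barriga and Elizalde obtained the value $\log(\sqrt{2\pi e}\,\sigma_e/\Delta\eta)$ for much finer steps. We prove that their formula becomes exact when a stationary noise of finite variance, with a spectral density and $\sigma_e>0$, goes through $m$ copies of a suitable filter, and $m\to\infty$ along a set of density one. If the grid is displaced by the residues of the noise, the formula holds until it vanishes. If the grid is centred, it holds for $\Delta\eta<\sqrt{2\pi}\,\sigma_e$, and the entropy then jumps from $0.72$ bit to zero. A stable rational filter has this effect if and only if its monic minimum-phase impulse response is not an integer sequence. Gaussian beams also have it. In the same limit, discarding the high-order bits of finely rounded samples is an asymptotically optimal compression, and the Toeplitz lattices generated by $(1-az)^m$, for real $0<|a|<1$, reach the Shannon limits for quantization and for first-event decoding errors.

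**Keywords:** Information theory, signal compression, lattice Gaussians, Toeplitz lattices

## 1 Introduction

Instruments with a limited telemetry rate often have to transmit data made up mostly of noise. Beams and electronics filter this noise before it is digitized, so its power spectrum can vary over many orders of magnitude. We ask how much information such a noise contains when the grid is coarse.

Romeo, Gaztañaga, Barriga and Elizalde [1] assigned Gaussian weights to the points of a grid of step $\Delta\eta$. From Jacobi's identity they found the entropy per component

$$h\simeq\log\frac{\sqrt{2\pi e}\,\sigma_e}{\Delta\eta},\tag{1.1}$$

where $\sigma_e^2$ is the geometric mean of the spectrum. They read the zero of (1.1) as a critical step beyond which no information remains. Their error term, however, is small only when $\Delta\eta^2$ is small compared with the *minimum* of the spectrum. For a steep spectrum it says nothing near the critical step.

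We show that steepness works in favour of the formula. Under an arithmetic condition on the filter, and for all but a density-zero set of cascade lengths, repeated filtering makes the corrections disappear and produces a sharp transition. Among stable rational filters we determine exactly those for which this happens.

Some related work should be mentioned. At coarse steps the weights of [1] differ from the probabilities of rounded samples, whose entropy has been studied numerically by Magland [2]. Their displaced version is, on the other hand, the exact law of the high-order digits given the low-order ones. This is the quantity that matters in modulo converters [3], where recovery by linear prediction needs a margin of extra bits.

The lattices that we meet are the signal codes of Shalvi, Sommer and Feder [4]. These authors used filters $(1-az)^m$, mainly with complex $a$, and gave numerical evidence that they approach capacity. We know of no earlier proof of such a statement. Random lattices [5, 6] and polar lattices [7] are known to attain the Shannon limits, with stronger guarantees on block errors than ours. Here the lattice is neither random nor designed: it comes from a power of a given filter.

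The plan is as follows. Section 2 defines the two entropies, and Section 3 treats a single variable. Section 4 contains the results and examples, and Section 5 the conclusions. The proofs are in the appendices.

## 2 The basic discretization problem

Logarithms are natural unless bits are mentioned, and $x^+=\max(x,0)$. A *spectrum* is an even function $P\ge0$ on $[-\pi,\pi]$ such that $P$ and $\log P$ are integrable. Let $\vec\eta$ consist of $N$ consecutive samples of the zero-mean Gaussian process with this spectrum. Its covariance and effective variance are

$$C_{jk}=\int_{-\pi}^{\pi}P(\omega)e^{i(j-k)\omega}\frac{d\omega}{2\pi},\qquad \sigma_e^2=\exp\int_{-\pi}^{\pi}\log P(\omega)\frac{d\omega}{2\pi}=\lim_{N\to\infty}(\operatorname{Det}C)^{1/N}.$$

The last equality is Szegő's theorem. We always measure the step by $\lambda=\Delta\eta/\sigma_e$.

On a grid displaced by $u\in\mathbb R^N$, the Gaussian weights are

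$$p_k(u)=\frac1{Z(u)}\exp\Big[-\tfrac12(u+k\Delta\eta)^TC^{-1}(u+k\Delta\eta)\Big],\qquad k\in\mathbb Z^N.\tag{2.1}$$

*Centred grid.* The model of [1] is $u=0$. Let $H_N$ be its Shannon entropy. We write $h(P,\lambda)$ for the upper or the lower limit of $H_N/N$. Our statements hold for both.

*Displaced grid.* Take $u=\vec\eta\bmod\Delta\eta$. Then (2.1) is the conditional law of $\lfloor\vec\eta/\Delta\eta\rfloor$, and its mean entropy is

$$\bar H_N=H\big(\lfloor\vec\eta/\Delta\eta\rfloor\ \big|\ \vec\eta\bmod\Delta\eta\big).$$

This sequence is subadditive, so $\bar h(P,\lambda)=\lim\bar H_N/N=\inf\bar H_N/N$ exists.

## 3 One-dimensional Gaussian variable

The entropy $\bar H_N$ is the differential entropy of $\vec\eta$ minus that of its residue. For one variable of variance $\sigma_e^2$, and hence for white noise, this gives

$$\bar h=\log\frac{\sqrt{2\pi e}}\lambda+D(\lambda),\qquad D(\lambda)=\int_0^1\nu\log\nu,\qquad \nu(u)=\sum_{n\in\mathbb Z}e^{-2\pi^2n^2/\lambda^2}\cos2\pi nu .$$

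The density $\nu$ is not constant, so $D(\lambda)>0$. White noise therefore has no critical step.

For correlated samples of one-point variance $\sigma_{1p}^2$, subadditivity of the entropy of the residues gives

$$\bar h(P,\lambda)\ \ge\ \log\frac{\sqrt{2\pi e}}\lambda+D(\Delta\eta/\sigma_{1p}).\tag{3.1}$$

Thus (1.1) is never the exact value of $\bar h$ for a fixed spectrum. It can be reached only as a limit.

## 4 Multidimensional case: filtered Gaussian processes

### 4.1 Filters and their arithmetic

A *filter* is a bounded spectrum $\phi$. After $m$ passes through it, $P$ becomes $P\phi^m$. Its monic minimum-phase impulse response is the sequence of coefficients of the *causal factor*

$$g(z)=\exp\sum_{n\ge1}c_nz^n,\qquad c_n=\int_{-\pi}^{\pi}\log\phi(\omega)\cos n\omega\,\frac{d\omega}{2\pi}.$$

The causal factor of any spectrum is defined in the same way.

Every real power series with constant term $1$ has a unique formal expansion

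$$g(z)=\prod_{n\ge1}(1-z^n)^{-b_n},\qquad nc_n=\sum_{d\mid n}d\,b_d .\tag{4.1}$$

These are the necklace coordinates of the theory of Witt vectors [8]. Multiplying series adds their coordinates, and $g\in\mathbb Z[[z]]$ exactly when all the $b_n$ are integers. Hence these series, taken modulo the integer ones, form the compact group $\mathbb T^{\mathbb N}$, where $\mathbb T=\mathbb R/\mathbb Z$.

Let $K\subset\mathbb T^{\mathbb N}$ be the closure of the integer multiples of $(b_n)$. A series $A=\sum_{i\ge0}A_iz^i$ is a *tail* of the filter if there are $n_j\to\infty$ and $x^{(j)}\in K$ such that, modulo $1$,

$$x^{(j)}_n=0\quad(n<n_j),\qquad x^{(j)}_{n_j+i}\to A_i\quad(i\ge0).\tag{4.2}$$

We call the filter **admissible** if it has a tail $A$ with $fA\notin\mathbb Z[[z]]$ for every nonzero $f\in\mathbb Z[[z]]$.

There is a simple sufficient test. Let $q_n$ be the least positive integer with

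$$q_nb_n\in\mathbb Z+\mathbb Zb_1+\dots+\mathbb Zb_{n-1},\tag{4.3}$$

and put $q_n=\infty$ if there is none. The filter is admissible whenever $\limsup q_n=\infty$ (Appendix C.1).

### 4.2 Entropy after many passes

**Theorem 1.** *Let $P$ be any spectrum and $\phi$ an admissible filter. There is a set $\mathcal M\subset\mathbb N$ of density one such that, for every $\lambda>0$, as $m\to\infty$ in $\mathcal M$,*

$$\bar h(P\phi^m,\lambda)\to\Big[\log\frac{\sqrt{2\pi e}}{\lambda}\Big]^+,\tag{4.4}$$

$$h(P\phi^m,\lambda)\to\begin{cases}\log\big(\sqrt{2\pi e}/\lambda\big),&\lambda<\sqrt{2\pi},\\[2pt] 0,&\lambda>\sqrt{2\pi}.\end{cases}\tag{4.5}$$

The critical step proposed in [1] is therefore the right one for the displaced grid. On the centred grid the information disappears earlier, in a jump of $\frac12\log_2e\simeq0.72$ bit.

The idea of the proof is that the entropy per component converges as the block length grows, so the coupling between two long consecutive blocks saves almost no entropy. Comparing two typical points of a coset of $K$ shows that a coupling by a tail saves none either. An admissible tail generates a dense set of couplings, so no Toeplitz coupling saves any. A random coupling does save entropy, unless the limiting formula already holds. This use of a vanishing gain is borrowed from Arıkan's proof of polarization [9].

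### 4.3 Examples of filters

#### 4.3.1 Rational filters

**Theorem 2.** *Let $\phi$ be a filter which is a rational function of $e^{i\omega}$, with causal factor $g$. If $g\notin\mathbb Z[[z]]$, then $\phi$ is admissible. If $g\in\mathbb Z[[z]]$, then $\bar h(P\phi^m,\lambda)=\bar h(P,\lambda)$ for all $m$, and (4.4) fails for every $P$ and every $\lambda\le\sqrt{2\pi e}$.*

For instance, the one-pole filter $g=1/(1-az)$ is admissible for every real $a$ with $0<|a|<1$. Differencing, $g=1-z$, has no effect however often it is repeated.

#### 4.3.2 Gaussian beams and power laws with a knee

The beam $\phi=e^{-\tau\omega^2}$ is admissible for every $\tau>0$. The filter $\phi=\min(1,\omega_L/|\omega|)$ is admissible for all but countably many $\omega_L\in(0,\pi)$. Its $m$th power is white below the knee and falls as $1/f^m$ above it. Both facts are checked in Appendix C.1.

#### 4.3.3 Exceptional cascade lengths

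The set $\mathcal M$ cannot be replaced by $\mathbb N$ in general. The filter $\phi=\prod_{j\ge1}|1-e^{ij\omega}|^{2^{1-j^2}}$ is admissible, but along $m=2^{j^2}$ the entropy $\bar h(\phi^m,\lambda)$ returns to its white-noise value (Appendix C.1).

### 4.4 Compression by discarding bits

We now turn to samples that are actually rounded. Put $R=\sqrt{2\pi e}\,\sigma_e$, which is the critical range found in [1], and round down with step $R/2^{l}$. Formula (1.1) predicts $l$ bits per sample. Split each resulting integer into its $l$ lowest bits and its high part $\lfloor\eta/R\rfloor$.

**Corollary 1.** *For the spectra $P\phi^m$ of Theorem 1, the rounded samples have entropy rate at least $l$ bits. The conditional entropy rate of the high parts, given the $l$ lowest bits, tends to zero when first $l\to\infty$ and then $m\to\infty$ in $\mathcal M$.*

The optimal compression rate is thus reached by truncation, together with a supplement of vanishing rate. For white noise the supplement is at least $D(\sqrt{2\pi e})>0$.

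### 4.5 Decoding and distortion

Consider the lattice spanned by the columns of the $N\times N$ lower triangular Toeplitz matrix of $g^{-m}$. It has covolume one. Its *normalized second moment* is the mean squared distance per coordinate from a uniformly distributed point to the lattice. For $\mathbb Z^N$ this is $1/12$.

**Corollary 2.** *Let $g$ be the causal factor of an admissible filter, for example $g^{-m}=(1-z/2)^m$. Let first $N\to\infty$, taking upper limits, and then $m\to\infty$ along a suitable set of density one.*

*(a) Send a lattice point through white Gaussian noise of variance at most $1/(2\pi e)$. Each integer coordinate can be decoded from the received block and the correct preceding coordinates, with an error probability whose average over the positions tends to zero.*

*(b) The normalized second moment tends to $1/(2\pi e)$, the least possible value.*

The variance in (a) is Poltyrev's limit [5].

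## 5 Conclusions

For admissible filters, and outside a set of cascade lengths of density zero, the corrections to (1.1) vanish up to a sharp critical step. This step is $\sqrt{2\pi e}\,\sigma_e$ for the displaced grid and $\sqrt{2\pi}\,\sigma_e$ for the centred one. The input spectrum enters the limit only through $\sigma_e$. Among stable rational filters, an integer impulse response is the only obstruction.

The proof gives no rate of convergence, no efficient decoder and no bound on block errors. We do not know whether exceptional lengths occur for admissible rational filters, or whether the pure power law $\phi=|\omega|$ is admissible.

## A Appendix: lattice calculations

### A.1 Entropy of a lattice and of a coupling

Fix $\sigma>0$, and let $\gamma_n$ be the density of $W\sim N(0,\sigma^2I_n)$. For a lattice $\Lambda\subset\mathbb R^n$ of covolume one, put

$$\nu_\Lambda(w)=\sum_{x\in\Lambda}\gamma_n(w+x),\qquad R_\Lambda=\frac{\nu_\Lambda}{\gamma_n},\qquad \varepsilon(\Lambda)=\mathbb E\log R_\Lambda(\xi).$$

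We treat two cases together.

- In the *centred case*, $\xi=0$ and $\kappa=\log(\sqrt{2\pi}\,\sigma)$. Then $\varepsilon=\log\sum_{x\in\Lambda}e^{-|x|^2/2\sigma^2}$.
- In the *displaced case*, $\xi=W$ and $\kappa=\log(\sqrt{2\pi e}\,\sigma)$. Then $\varepsilon=H(W\mid W\bmod\Lambda)=n\kappa-\mathcal H(\nu_\Lambda)$, where $\mathcal H$ is differential entropy on $\mathbb R^n/\Lambda$.

In both cases $-\mathbb E\log\gamma_n(\xi)=n\kappa$, and

$$\varepsilon(\Lambda)\ge n\kappa^+.\tag{A.1}$$

Indeed $R_\Lambda\ge1$ and $\mathcal H(\nu_\Lambda)\le0$, while Poisson summation gives $\nu_\Lambda(0)\ge1$.

Two lattices are *coupled* by a linear map $B$ as follows:

$$\Lambda_1\oplus_B\Lambda_2=\{(x,Bx+y):x\in\Lambda_1,\ y\in\Lambda_2\}.$$

Any lattice whose projection on a subset of the coordinates is $\Lambda_1$, with kernel $\Lambda_2$, has this form. The entropy saved by the coupling is

$$\psi(B)=\varepsilon(\Lambda_1)+\varepsilon(\Lambda_2)-\varepsilon(\Lambda_1\oplus_B\Lambda_2).$$

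In the centred case, let $x\in\Lambda_1$ have probabilities proportional to $e^{-|x|^2/2\sigma^2}$, and put $\varrho=\nu_{\Lambda_2}/\nu_{\Lambda_2}(0)$. Then

$$\psi(B)=-\log\mathbb E\,\varrho(Bx).\tag{A.2}$$

By Poisson summation, $\varrho(u)$ is a convex combination of functions $\cos2\pi\langle y,u\rangle$. In particular $\varrho\le1$.

In the displaced case, the volume-preserving map $(w_1,w_2)\mapsto(w_1,w_2-Bw_1)$ sends the coupled lattice to $\Lambda_1\times\Lambda_2$. Therefore

$$\psi(B)=I(W_1;Y\mid S),\qquad S=W_1\bmod\Lambda_1,\quad Y=(W_2-BW_1)\bmod\Lambda_2,\tag{A.3}$$

with $W_1,W_2$ independent. In both cases $\psi\ge0$. We refer to this as *subadditivity*.

### A.2 Toeplitz lattices

Identify $\mathbb R^n$ with $V_n=\mathbb R[z]/(z^n)$. For a series $g$ with $g(0)=1$, put

$$\Lambda_n(g)=g^{-1}\mathbb Z^n\subset V_n,\qquad\varepsilon_n(g)=\varepsilon(\Lambda_n(g)).$$

This lattice is stable under multiplication by $\mathbb Z[[z]]$. It depends only on the class of $g$ in $\mathbb T^{\mathbb N}$, and $\varepsilon_n$ is continuous on that group. Reduction modulo $z^n$ maps $\Lambda_{n+n'}$ onto $\Lambda_n$ with kernel $z^n\Lambda_{n'}$. By subadditivity,

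$$F(g)=\lim_n\frac{\varepsilon_n(g)}n=\inf_n\frac{\varepsilon_n(g)}n\in[\kappa^+,\varepsilon_1],\qquad\varepsilon_1=\varepsilon(\mathbb Z).$$

**Lemma 1.** *Let $P$ have causal factor $g$, and let $\sigma=1/\lambda$. Then $F(g)=\lim N^{-1}\log Z(0)$ in the centred case, and $F(g)=\bar h(P,\lambda)$ in the displaced case. In both, $F(g)$ is nondecreasing in $\sigma$.*

*Proof.* Take $\Delta\eta=1$, and write $\varepsilon[C]$ for $\log Z(0)$ or $\bar H_N$ with covariance $C$. If $C\le C'$, then

$$0\le\varepsilon[C']-\varepsilon[C]\le\tfrac12\log(\operatorname{Det}C'/\operatorname{Det}C).\tag{A.4}$$

In the centred case, $Z(0)$ increases term by term, and the Poisson dual series of $Z(0)/\sqrt{\operatorname{Det}C}$ decreases term by term. In the displaced case, add an independent Gaussian vector of covariance $C'-C$. Revealing it lowers the conditional entropy to $\varepsilon[C]$, and adding it cannot lower the differential entropy of the residue. This proves (A.4), and with it the monotonicity.

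Let $G$ be the matrix of multiplication by $g$ on $V_N$. Then $\varepsilon[\sigma^2GG^T]=\varepsilon_N(g)$. The Wold representation of the process gives $C\ge\sigma^2GG^T$, the difference being the contribution of earlier innovations. By Szegő's theorem the two log-determinants differ by $o(N)$. Now apply (A.4). ∎

### A.3 Differences of couplings

We use two published inequalities.

Regev and Stephens-Davidowitz [10] proved that the function $\varrho=\nu_\Lambda/\nu_\Lambda(0)$ of any lattice, at any variance, satisfies

$$\varrho(u)^2\varrho(v)^2\le\varrho(u+v)\,\varrho(u-v).\tag{A.5}$$

Talagrand [11] proved that $\nu=N(0,\sigma^2I)$ satisfies

$$\mathcal W(\mu,\nu)^2\le2\sigma^2\,\mathrm{KL}(\mu\|\nu)\tag{A.6}$$

for every law $\mu$, where $\mathcal W$ is the quadratic Wasserstein distance. The inequality passes to any $1$-Lipschitz image of $\nu$, by pulling back the density of $\mu$.

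**Lemma 2.** *Couple two copies of $\Lambda=\Lambda_n(g)$. Let $r\in\mathbb Z[z]$ and $0<\delta\le1$. If $\psi(B)\le\delta n$ and $\psi(B+A)\le\delta n$, then*

$$\psi(rA)\le c\,(\sqrt\delta\,n+1),$$

*where $c$ depends only on $r$ and $\sigma$.*

*Proof in the centred case.* By Poisson summation, $y\mapsto\mathbb E\cos2\pi\langle y,x\rangle$ is a function of the type $\varrho$ for the dual lattice. Inequality (A.5) and the inequality of the means give

$$\mathbb E[\cos2\pi\langle y,x\rangle\cos2\pi\langle y',x\rangle]\ge\mathbb E\cos2\pi\langle y,x\rangle\;\mathbb E\cos2\pi\langle y',x\rangle .$$

Since $\varrho$ is a mixture of cosines, $\varrho(Bx)$ and $\varrho(B'x)$ are positively correlated for any $B,B'$. Also $\varrho(u+v)\ge\varrho(u)^2\varrho(v)^2$ by (A.5). Hence

$$\mathbb E\varrho((B\pm B')x)\ge\big(\mathbb E[\varrho(Bx)\varrho(B'x)]\big)^2\ge\big(\mathbb E\varrho(Bx)\,\mathbb E\varrho(B'x)\big)^2,$$

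that is, $\psi(B\pm B')\le2\psi(B)+2\psi(B')$.

Next, $\varrho(zu)\ge e^{-\varepsilon_1}\varrho(u)$. To see this, keep only the terms $y\in z\Lambda$ in $\sum_ye^{-|y+zu|^2/2\sigma^2}$. They give the corresponding sum for $u$ over $\Lambda_{n-1}$. The sum for $u$ over $\Lambda_n$ is at most $e^{\varepsilon_1}$ times this, since its last coordinate runs over a translate of $\mathbb Z$.

Thus $\psi(zB)\le\psi(B)+\varepsilon_1$. The map $rA$ is obtained from $B$ and $B+A$ by a number of sums, differences and multiplications by $z$ that depends only on $r$. ∎

*Proof in the displaced case.* Write $\nu=\nu_\Lambda$. For $u\in V_n$, let $\sigma\|u\|$ be the distance $\mathcal W$ between $\nu$ and its translate by $u$, on the torus $V_n/\Lambda$. Then $\|\cdot\|$ is even and subadditive.

Moreover $\|zu\|\le\|u\|$. Lift an optimal coupling to a pair of Gaussian vectors, multiply both by $z$, and give them the same new independent Gaussian constant term. This does not increase the cost, because multiplication by $z$ is a contraction and $z\Lambda\subset\Lambda$. Consequently

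$$\|ru\|\le|r|_1\|u\|,\tag{A.7}$$

where $|r|_1$ is the sum of the absolute values of the coefficients.

*Step 1: a small saving gives a short description of $BW_1$.* With the notation of (A.3), let $W'$ be a conditionally independent copy of $W_1$ given $(S,Y)$. The chain rule gives

$$I(W_1;W'\mid S)+I(Y;W'\mid W_1)=I(Y;W'\mid S)=\psi(B).$$

Both terms on the left are therefore at most $\delta n$.

The second term is the mean divergence of the law of $Y$ given $(W_1,W')$ from the translate of $\nu$ by $-BW_1$. By symmetry, the same bound holds for the translate by $-BW'$. Inequality (A.6) and the triangle inequality now give

$$\mathbb E\|BW_1-BW'\|^2\le8\delta n.$$

*Step 2: descriptions can be subtracted.* Construct $W''$ in the same way for $B+A$. Keep only the laws of the pairs $(W_1,W')$ and $(W_1,W'')$, and make $W',W''$ conditionally independent given $W_1$. Put

$$T=(W',W''),\qquad v=r\big((B+A)W''-BW'\big),\qquad U=rAW_1-v.$$

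By conditional independence and (A.7),

$$I(W_1;T\mid S)\le2\delta n,\qquad\mathbb E\|U\|^2\le32|r|_1^2\,\delta n.\tag{A.8}$$

*Step 3: a short description gives a small saving.* We use a continuity argument of the kind found in [12]. Let $a(y)=\mathbb E[W\mid W\equiv y\bmod\Lambda]$, so that $\mathbb E|a(W)|^2\le n\sigma^2$. Jensen's inequality gives

$$\log\nu(y+x)\ge\log\nu(y)-\frac{\langle a(y),x\rangle}{\sigma^2}-\frac{|x|^2}{2\sigma^2}.$$

Apply this to an optimal coupling of $\nu$ with its translate by $-u$. The result is

$$-\mathbb E\log\nu(W-u)\le\mathcal H(\nu)+\sqrt n\,\|u\|+\tfrac12\|u\|^2.\tag{A.9}$$

Now take a fresh $W_2$, independent of $(W_1,T)$, and put $\tilde Y=(W_2-rAW_1)\bmod\Lambda$. Then

$$\psi(rA)\le I(W_1;T\mid S)+\mathcal H(\tilde Y\mid S,T)-\mathcal H(\nu).$$

Since $v$ is a function of $T$ and $\tilde Y+v\equiv W_2-U$, the middle term is at most $-\mathbb E\log\nu(W_2-U)$. By (A.8) and (A.9),

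$$\psi(rA)\le\big(2\delta+\sqrt{32\delta}\,|r|_1+16|r|_1^2\delta\big)\,n.\qquad∎$$

### A.4 Random couplings

For $A\in\mathbb R[[z]]$, acting by multiplication, put $M_\ell(A)=\Lambda_\ell(g)\oplus_A\Lambda_\ell(g)$. The next computation adapts the averaging behind the Minkowski–Hlawka theorem.

**Lemma 3.** *Fix $g$, and let $A_0,\dots,A_{\ell-1}$ be independent and uniform in $[0,1)$. Then*

$$\mathbb E_A\,\varepsilon(M_\ell(A))\le\ell\,(F(g)+\kappa^+)+o(\ell).$$

*Proof.* Write $\nu_j,R_j$ for the functions attached to $\Lambda_j(g)$, with $\nu_0=R_0=\gamma_0=1$. We have

$$\nu_{M_\ell(A)}(w,w')=\sum_{x\in\Lambda_\ell}\gamma_\ell(w+x)\,\nu_\ell(w'+Ax).$$

Suppose the first nonzero coefficient of $x$ is that of $z^j$, with $j=\ell$ for $x=0$. Then $A\mapsto Ax$ is a continuous homomorphism from $V_\ell/\mathbb Z^\ell$ onto the torus $z^jV_\ell/z^j\Lambda_\ell$, which has volume one. It follows that

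$$\mathbb E_A\,\nu_\ell(w'+Ax)=\nu_j(w'_{<j}).$$

The sum of $\gamma_\ell(w+x)$ over these $x$ is at most $\gamma_j(w_{<j})\,\nu_{\ell-j}(w_{\ge j})$. Thus $\mathbb E_AR_{M_\ell(A)}\le\sum_{j=0}^\ell e^{T_j}$, where

$$T_j=\log R_{\ell-j}(w_{\ge j})+\log R_j(w'_{<j})-\log\gamma_{\ell-j}(w'_{\ge j}).$$

At $(w,w')=\xi$ we get, uniformly in $j$,

$$\mathbb ET_j=\varepsilon_{\ell-j}+\varepsilon_j+(\ell-j)\kappa\le\ell\,(F+\kappa^+)+o(\ell).$$

In the centred case the $T_j$ are not random. In the displaced case $\nabla\log\nu=-a/\sigma^2$, with $a$ the conditional mean used above, so $\mathbb E|\nabla T_j|^4=O(\ell^2)$. The Gaussian inequality $\mathbb E|T-\mathbb ET|^4\le c\,\sigma^4\,\mathbb E|\nabla T|^4$, with $c$ absolute [13], then gives

$$\mathbb E\max_j|T_j-\mathbb ET_j|=O(\ell^{3/4}).$$

Finally, Jensen's inequality in $A$ gives $\mathbb E_A\varepsilon(M_\ell(A))\le\log(\ell+1)+\mathbb E\max_jT_j$. ∎

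## B Appendix: the limit of many passes

### B.1 Couplings that save nothing

Fix $g$. Reduction modulo $z^\ell$ maps $M_n(A)$ onto $M_\ell(A)$, with kernel $z^\ell M_{n-\ell}(A)$. Hence $\varepsilon(M_n(A))$ is subadditive in $n$, and

$$\varepsilon(M_n(A))\le\frac n\ell\,\varepsilon(M_\ell(A))+2\ell\varepsilon_1.\tag{B.1}$$

Call $A$ *neutral* if $\varepsilon(M_\ell(A))\ge2\ell F(g)$ for every $\ell$. Equivalently, $\lim_\ell\varepsilon(M_\ell(A))/\ell\ge2F(g)$. The neutral series form a closed set for coefficientwise convergence, and this set is invariant under addition of $\mathbb Z[[z]]$.

If $zA$ is neutral, so is $A$. Indeed, in $M_n(zA)$ the first coordinate of the second block is a quotient $\mathbb Z$. In its kernel, the last coordinate of the first block is a sublattice $\mathbb Z$, with quotient $M_{n-1}(A)$. Therefore

$$\varepsilon(M_n(zA))\le\varepsilon(M_{n-1}(A))+2\varepsilon_1 .$$

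**Lemma 4.** *Suppose that $fA\notin\mathbb Z[[z]]$ for every nonzero $f\in\mathbb Z[[z]]$, and that $rA$ is neutral for every $r\in\mathbb Z[z]$. Then $F(g)=\kappa^+$.*

*Proof.* Let $\mathcal A$ be the set of $A'\in\mathbb R[[z]]$ such that $z^iA'\in\mathbb Z[z]A+\mathbb Z[[z]]$ for some $i\ge0$. All its elements are neutral. It is a $\mathbb Z[z]$-module, and an element with zero constant term can be divided by $z$ within it.

The constant terms of its elements form a subgroup of $\mathbb R$ containing $\mathbb Z$. Suppose this subgroup is discrete, and take $A^*\in\mathcal A$ whose constant term generates it. From any $A'\in\mathcal A$ we can subtract an integer multiple of $A^*$ to cancel the constant term, divide by $z$, and repeat. This shows that $A'\in\mathbb Z[[z]]A^*$. In particular $1=fA^*$ and $A=f'A^*$ with $f,f'\in\mathbb Z[[z]]$. Then $f\neq0$ and $fA=f'$, contrary to the hypothesis.

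The constant terms are therefore dense in $\mathbb R$. Adjusting one coefficient at a time with elements $z^jA'$, we see that $\mathcal A$ is dense. So every series is neutral, and Lemma 3 gives $2F\le F+\kappa^+$. The reverse inequality is (A.1). ∎

### B.2 Almost every point of a coset

**Proposition.** *Let $K$ be the group of an admissible filter, and let $g_0(0)=1$. In both cases, and for each $\sigma$, we have $F=\kappa^+$ almost everywhere for the Haar measure $\mu$ of the coset $g_0K$.*

*Proof.* Take a tail $A$ as in the definition of admissibility. By (4.1), the points $x^{(j)}$ of (4.2) are represented by series

$$\theta_j=1+z^{n_j}A^{(j)},\qquad A^{(j)}_i\equiv x^{(j)}_{n_j+i}\quad(i<n_j).$$

Thus $A^{(j)}\to A$ coefficientwise, modulo $1$.

The functions $d_n=(2\varepsilon_n-\varepsilon_{2n})/n$ lie between $0$ and $2\varepsilon_1$, and tend to zero pointwise. Hence $\int d_n\,d\mu\to0$. Since $\mu$ is invariant under each $\theta_j$, there is a subsequence along which

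$$d_{n_j}(g')+d_{n_j}(g'\theta_j^{-1})\to0\qquad\text{for $\mu$-almost every }g'.\tag{B.2}$$

Fix such a $g'$, and put $n=n_j$ and $\Lambda=\Lambda_n(g')$. Write $\Lambda_{2n}(g')=\Lambda\oplus_B\Lambda$. Then

$$\Lambda_{2n}(g'\theta_j^{-1})=\theta_j\Lambda_{2n}(g')=\Lambda\oplus_{B+A^{(j)}}\Lambda .$$

So (B.2) says that $\psi(B)$ and $\psi(B+A^{(j)})$ are both $o(n)$. For fixed $r\in\mathbb Z[z]$, Lemma 2 gives

$$\varepsilon(M_n(rA^{(j)}))=2\varepsilon_n(g')-o(n)\ge2nF(g')-o(n).$$

Insert this in (B.1) with $\ell$ fixed, and let $j\to\infty$. By continuity, $\varepsilon(M_\ell(rA))\ge2\ell F(g')$. Hence every $rA$ is neutral for $g'$, and Lemma 4 applies. ∎

### B.3 Proof of Theorem 1

Let $g_0$ and $g$ be the causal factors of $P$ and $\phi$. That of $P\phi^m$ is $g_0g^m$. By Weyl's criterion, these points are equidistributed in $g_0K$. For every $n$, therefore,

$$\limsup_{M\to\infty}\frac1M\sum_{m=1}^MF(g_0g^m)\le\int\frac{\varepsilon_n}n\,d\mu .$$

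As $n\to\infty$, the right side tends to $\kappa^+$ by the Proposition. Thus the nonnegative numbers $F(g_0g^m)-\kappa^+$ tend to zero in Cesàro mean, and hence along a set of density one.

A diagonal choice gives one set $\mathcal M$ for both cases and all rational $\sigma$. Since $F$ is monotone and $\kappa^+$ is continuous in $\sigma$, this set works for all $\sigma$. With Lemma 1, this proves (4.4).

For (4.5), consider the convex function

$$\Phi_N(\beta)=\frac1N\log\sum_{k\in\mathbb Z^N}\exp\big[-\tfrac12\beta\,(\Delta\eta)^2k^TC^{-1}k\big].$$

It satisfies $H_N/N=\Phi_N(1)-\Phi_N'(1)$. By the centred case with $\sigma=1/(\lambda\sqrt\beta)$, its limit as $N\to\infty$ and then $m\to\infty$ in $\mathcal M$ is

$$\Phi(\beta)=\tfrac12\big[\log(2\pi/\beta\lambda^2)\big]^+.$$

By convexity, $\Phi_N'(1)$ lies between the difference quotients on $[1-s,1]$ and $[1,1+s]$. Take the two limits and then let $s\to0$. For $\lambda\ne\sqrt{2\pi}$ the function $\Phi$ is differentiable at $1$, so the entropy tends to $\Phi(1)-\Phi'(1)$. This is (4.5). ∎

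### B.4 Proofs of the corollaries

*Corollary 1.* The entropy of $N$ rounded samples is at least their differential entropy before rounding, minus $N$ times the logarithm of the step. This gives the bound of $l$ bits.

The conditional entropy of the first $N$ high parts, given their low bits, is subadditive in $N$. As $l\to\infty$ it decreases to $\bar H_N$ for the step $R$, by martingale convergence. Exchanging the infima over $N$ and $l$, we find that the conditional rate tends to $\bar h(P\phi^m,\sqrt{2\pi e})$. Now use (4.4). ∎

*Corollary 2.* The lattice is $\Lambda=\Lambda_N(g^m)$. In the displaced case with $\sigma^2\le1/(2\pi e)$, Theorem 1 with $P=1$ and Lemma 1 show that $\varepsilon(\Lambda)/N\to0$ in the stated limit.

For (a), decoding amounts to recovering $W$ from $W\bmod\Lambda$. By the chain rule, $\varepsilon(\Lambda)$ is the sum of the conditional entropies of the successive integer coordinates. Guessing the likeliest value of a discrete variable fails with probability $1-p_{\max}\le-\log p_{\max}$, which is at most its entropy. The average error is thus at most $\varepsilon(\Lambda)/N$.

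For (b), take $\sigma^2=1/(2\pi e)$. Then $\kappa=0$, and $\varepsilon(\Lambda)$ is the divergence of $\nu_\Lambda$ from the uniform law. The unit cube is a fundamental domain of $\Lambda$, so the uniform law is a $1$-Lipschitz image of $N(0,I/2\pi)$ under the coordinatewise distribution function. By (A.6), the two laws are at distance at most $\sqrt{\varepsilon(\Lambda)/\pi}$. The normalized second moment $\mathcal G$ therefore satisfies

$$\sqrt{\mathcal G}\le(2\pi e)^{-1/2}+\sqrt{\varepsilon(\Lambda)/(\pi N)}.$$

Conversely, the uniform law on the Voronoi cell has differential entropy zero. The Gaussian maximum-entropy bound then gives $\mathcal G\ge1/(2\pi e)$. ∎

## C Appendix: useful arithmetic results

### C.1 The test (4.3) and the examples

The characters that vanish on $K$ are the finitely supported integer sequences $(k_n)$ with $\sum k_nb_n\in\mathbb Z$. Consider the points of $K$ whose first $n-1$ coordinates vanish. By duality, their $n$th coordinates fill the subgroup of $\mathbb T$ of order $q_n$, or all of $\mathbb T$ if $q_n=\infty$.

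If $\limsup q_n=\infty$, compactness therefore gives a tail with $A_0=\sqrt2$. For nonzero $f\in\mathbb Z[[z]]$, the first nonzero coefficient of $fA$ is irrational. So the filter is admissible.

*Gaussian beam.* Here $c_n=-2\tau(-1)^n/n^2$. For an odd prime $p$, (4.1) gives $b_p=2\tau(1-p)/p^2$. For $n<p$, the number $b_n/\tau$ is rational with denominator prime to $p$. Whether $\tau$ is rational or not, $q_p\ge p^2$ for all large $p$.

*Power law with a knee.* Here

$$\frac{dc_n}{d\omega_L}=-\frac{\sin n\omega_L}{n\pi\omega_L}.$$

A nontrivial rational combination of the $c_n$ is thus a nonconstant analytic function of $\omega_L$, and takes rational values only on a countable set. Outside the union of these countably many sets, $q_n=\infty$ for every $n$.

*The example of 4.3.3.* Here $b_j=-2^{-j^2}$ and $q_j=2^{2j-1}$. For $m=2^{j^2}$, the first $j$ factors of $g^m$ are integer series and can be removed. What remains is the causal factor of a spectrum $P_j$ with $\sigma_e=1$ and $\int|\log P_j|\to0$. Compare both $P_j$ and $1$ with $\max(P_j,1)$, using (A.4) and Szegő's theorem. This gives $\bar h(P_j,\lambda)\to\bar h(1,\lambda)$.

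### C.2 Proof of Theorem 2

If $g\in\mathbb Z[[z]]$, then $\Lambda_N(g_0g^m)=\Lambda_N(g_0)$. The second assertion follows from Lemma 1 and (3.1).

Suppose now that $g\notin\mathbb Z[[z]]$. By the Fejér–Riesz factorization,

$$g=\prod_k(1-\alpha_kz)^{-s_k},\qquad a_n:=nc_n=\sum_ks_k\alpha_k^n=\sum_{d\mid n}d\,b_d,$$

with finitely many distinct nonzero $\alpha_k$ and nonzero integers $s_k$. By C.1 we may assume that $q_n\le Q<\infty$ for all large $n$.

We use the following consequence of Vandermonde's determinant: each $\alpha_k^n$ is a linear combination of a fixed number of consecutive terms $a_n,a_{n+1},\dots$, with coefficients independent of $n$.

*Step 1: the $\alpha_k$ are algebraic.* The $b_n$, and hence the $a_n$, span a finite-dimensional space over $\mathbb Q$. By the remark just made, so do the powers of each $\alpha_k$.

*Step 2: the $a_n$ are rational.* We use the Gauss congruences, as in the study of linear recurrences in [14]. Work in a Galois number field containing the $\alpha_k$. For all but finitely many primes $p$, the $\alpha_k$ are $p$-integral. So are all the $b_n$, by induction from (4.3) and $q_n\le Q<p$.

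The two expressions for $a_n$ give, modulo $p$,

$$a_n\equiv a_{pn}\equiv a_n^p .$$

By Chebotarev's theorem, each automorphism of the field is a Frobenius element at infinitely many primes. Each automorphism therefore fixes $a_n$. Thus the $a_n$, the $b_n$ and the coefficients of $g$ are rational.

*Step 3: construction of a tail.* If all the $\alpha_k$ were algebraic integers, $g$ would now belong to $\mathbb Z[[z]]$. Hence there are a prime $p$ and a $p$-adic absolute value for which

$$\rho=\max_k|\alpha_k|_p>1 .$$

Möbius inversion gives

$$|jb_j-a_j|_p\le\rho^{j/2},\qquad|jb_j|_p\le\rho^j.\tag{C.1}$$

Put $L_n=\max_{j<n}|b_j|_p$. The Vandermonde remark and (C.1) show that $L_n\ge c\rho^n$ for large $n$, with $c>0$.

Now let $n$ run through the powers of $p$. For $j<n$ we have $|j|_p=|n-j|_p\ge1/(n-j)$, so $|b_j|_p\le(n-j)\rho^j$. Thus $L_n\le c'\rho^n$ as well.

Let $t_n$ be the power of $p$ with $|t_n|_p=1/L_n$. Consider the classes of the numbers $t_nb_j$ in

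$$\mathbb Q_p/\mathbb Z_p=\mathbb Z[1/p]/\mathbb Z\subset\mathbb T.$$

They form a point of $K$, namely the limit of $(mb_j)_j$ as the integer $m$ tends to $t_n$ in $\mathbb Z_p$ and to $0$ at every other prime. The coordinates of this point vanish for $j<n$.

By (4.3), $|t_nb_{n+i}|_p\le Q^{i+1}$. The numbers $t_n\alpha_k^n$ are also bounded, and lie in a fixed finite extension of $\mathbb Q_p$. Along a subsequence, therefore,

$$t_nb_{n+i}\to\hat A_i\in\mathbb Q_p\quad(i\ge0),\qquad t_n\alpha_k^n\to w_k .$$

Since $L_n\le c'\rho^n$, we have $w_k\ne0$ whenever $|\alpha_k|_p=\rho$. The classes of the $\hat A_i$ modulo $\mathbb Z_p$ define a tail $A$.

*Step 4: this tail is not a quotient of integer series.* Multiply (C.1), taken at $j=n+i$, by $t_n$. Since $n\to0$ in $\mathbb Z_p$, the limit is $i\hat A_i=\sum_ks_kw_k\alpha_k^i$. For $\hat A=\sum_i\hat A_iz^i$ this reads

$$z\hat A'(z)=\sum_k\frac{s_kw_k}{1-\alpha_kz}.\tag{C.2}$$

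Suppose $fA\in\mathbb Z[[z]]$ for some nonzero $f\in\mathbb Z[[z]]$. Then $f\hat A\in\mathbb Z_p[[z]]$, so $\hat A$ extends to a meromorphic function on the open $p$-adic unit disc, and (C.2) holds there. The derivative of a meromorphic function has no simple pole. Yet (C.2) gives $\hat A'$ a simple pole at each $1/\alpha_k$ with $|\alpha_k|_p=\rho$, and these points lie in the disc. This contradiction shows that the filter is admissible. ∎

## References

[1] A. Romeo, E. Gaztañaga, J. Barriga, E. Elizalde, Information content in uniformly discretized Gaussian noise: optimal compression rates, *Int. J. Mod. Phys. C* **10** (1999) 687–716.

[2] J. Magland, Computing the entropy rate of a quantized stationary Gaussian process, arXiv:2609.18784.

[3] O. Ordentlich, G. Tabak, P. K. Hanumolu, A. C. Singer, G. W. Wornell, A modulo-based architecture for analog-to-digital conversion, arXiv:1806.08968.

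[4] O. Shalvi, N. Sommer, M. Feder, Signal codes, arXiv:0806.4773.

[5] G. Poltyrev, On coding without restrictions for the AWGN channel, *IEEE Trans. Inf. Theory* **40** (1994) 409–417.

[6] U. Erez, S. Litsyn, R. Zamir, Lattices which are good for (almost) everything, *IEEE Trans. Inf. Theory* **51** (2005) 3401–3416.

[7] L. Liu, Y. Yan, C. Ling, X. Wu, Construction of capacity-achieving lattice codes: polar lattices, arXiv:1411.0187; L. Liu, R. Yuan, S. Lyu, C. Ling, B. Bai, Construction of simultaneously good polar codes and polar lattices, arXiv:2501.11931.

[8] N. Metropolis, G.-C. Rota, Witt vectors and the algebra of necklaces, *Adv. Math.* **50** (1983) 95–125.

[9] E. Arıkan, Channel polarization, *IEEE Trans. Inf. Theory* **55** (2009) 3051–3073.

[10] O. Regev, N. Stephens-Davidowitz, An inequality for Gaussians on lattices, *SIAM J. Discrete Math.* **31** (2017) 749–757.

[11] M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* **6** (1996) 587–600.

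[12] Y. Polyanskiy, Y. Wu, Wasserstein continuity of entropy and outer bounds for interference channels, *IEEE Trans. Inf. Theory* **62** (2016) 3992–4002.

[13] G. Pisier, Probabilistic methods in the geometry of Banach spaces, *Lecture Notes in Math.* **1206** (1986) 167–241.

[14] G. T. Minton, Linear recurrence sequences satisfying congruence conditions, *Proc. Amer. Math. Soc.* **142** (2014) 2337–2352.
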